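# On the Minimax Error of Privacy-Preserving and Byzantine-Robust Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a decentralized network can minimize a nonsmooth, strongly convex cost when all messages must be differentially private and some agents are Byzantine. The bound of Ye, Zhu and Ling contains a product of attack strength, model dimension and noise variance, which grows linearly with the number of iterations at a fixed privacy budget. We show that a different algorithm avoids this product. It aggregates gradients over dyadic blocks of iterations, with step sizes that depend on the block length. Its gossip protocols require only that the Byzantine weight at each agent be less than half the sparsest-cut constant of the non-Byzantine subgraph. The topology affects the Byzantine error only through the ratio of these two quantities. A lower bound matches the learning error up to a constant factor in an explicit range of parameters. The protocol covering this whole range uses messages of length exponential in the dimension. Protocols of polynomial cost are optimal for large local datasets and, under a logarithmically stronger condition on the network, attain the known server-based rate up to logarithmic factors.

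## I. Introduction

In decentralized learning, agents train a common model by talking only to their neighbors. Their messages may reveal private data, and the usual defense is Gaussian noise. Their neighbors may lie, and the usual defense is robust aggregation. The two defenses interfere, because noise spreads out the truthful messages and gives false ones room to hide.

Ye, Zhu and Ling [1] quantify this interference for decentralized stochastic gradient descent (SGD). Consider $R$ non-Byzantine agents, dimension $D$, gradient bound $M$, strong convexity coefficient $\mu$ and noise level $C$. Even without clipping bias, their main theorem leaves a non-vanishing learning error

$$O\big((\rho^2+\chi^2)(M^2+DC^2)/\mu\big), \tag{1}$$

where $\rho$ and $\chi$ describe the aggregation rule and $\rho<1/(8\sqrt R)$ is required. Privacy over $K$ iterations forces $C^2\propto K$, so (1) deteriorates as training continues. The later analysis in [2] retains both a noise-dependent error floor and a condition $\rho=O(1/\sqrt R)$.

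Sharper results cover parts of the problem. The work of [3] treats privacy and robustness jointly, but needs a central server and smooth costs. The work of [4] tolerates many more Byzantine agents on general graphs, but has no privacy guarantee and loses a spectral gap factor. To our knowledge, the optimal error in the setting of [1] has remained open.

### A. Our Contributions

Let $b$ bound the Byzantine weight at each agent, let $\kappa$ be the sparsest-cut constant of the non-Byzantine subgraph, and put $\theta=2b/\kappa$.

**C1)** We give a framework in which the Byzantine error caused by noise decays as $\log^2K/K$, without smoothness (Theorem 2).

**C2)** We give aggregation protocols for every $\theta<1$. They improve both the tolerated Byzantine weight and the bias of the implementable rules in [4].

**C3)** We prove that, in an explicit range of parameters, the minimax learning error is

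$$\Theta\Big(\frac1\mu\Big[\min\{\theta\zeta^2,\theta^2M^2\}+\frac{DM^2}{RS^2\varrho}\Big]\Big).$$

Here $\zeta$ is the heterogeneity, $S$ the local sample size and $\varrho$ the Rényi privacy budget. In this range the costs of privacy and robustness simply add.

### B. Related Works

**Privacy Preservation.** Server-based results after [3] weaken its assumptions [5] or treat user-level privacy with a trusted server [6]. Lower bounds for the privacy term appear in [3], [7], [8] under various restrictions. We prove the version needed here by the fingerprinting and score-attack method [9], [10]. Dyadic blocks are standard for releasing private prefix sums [11], [12]. We use them to control adversarial errors, for which the level-dependent step sizes of Lemma 4 appear to be new.

**Byzantine-Robustness.** Clipping and outlier removal on graphs are analyzed in [4], [13], [14], and clipping with a common threshold in [15]. The link between robust consensus and graph cuts comes from total variation methods [16], [17]. Averaging over time before aggregating is due to [18], [19]. The indistinguishability argument for heterogeneous data follows [20]. Our protocols also borrow trimmed consensus [21], resilience and directional trimming [22], [23], and local balancing for multicommodity flow [24].

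### C. Paper Organization

Sections II and III give the problem and the algorithm. Section IV bounds the learning error and privacy loss, and Section V establishes optimality. Section VI constructs the aggregation protocols, and Section VII concludes. The longer proofs are in the supplementary material.

## II. Problem Statement

There are $N$ agents communicating synchronously over an undirected graph. The weights $w_{nm}=w_{mn}\ge0$ vanish off the edges and satisfy $\sum_m w_{nm}\le1$. The agents split into an unknown Byzantine set $\mathcal B$ and a non-Byzantine set $\mathcal R$ of size $R\ge2$. Agent $n\in\mathcal R$ holds a dataset $\mathcal S_n$ of $S$ samples and has its own independent randomness. For a closed convex $\mathcal X\subset\mathbb R^D$, the task is to find

$$x^*=\arg\min_{x\in\mathcal X}f(x),\qquad f=\frac1R\sum_{n\in\mathcal R}f_n,\qquad f_n(x)=\frac1S\sum_{\xi\in\mathcal S_n}f_n(x;\xi).$$

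We consider the two threats of [1].

1) **Curious agents** see the *transcript*, which consists of all messages and output models. An algorithm is *$\varrho$-private* if replacing one sample of one non-Byzantine agent changes the law of the transcript by at most $g\varrho$ in Rényi divergence of order $g$, for every $g>1$. In this definition, Byzantine agents access private data only through the transcript.

2) **Byzantine agents** send arbitrary messages, possibly different ones to different neighbors. In the error analysis they may know everything except noise that has not yet been drawn.

We write $\Pi$ for the projection onto $\mathcal X$ and $\mathrm{Clip}(z,\tau)=z\min\{1,\tau/\|z\|\}$. For a family $a=(a_n)_{n\in\mathcal R}$, its mean is $\bar a$, and $\mathrm{sd}(a)^2=\frac1R\sum_n\|a_n-\bar a\|^2$.

## III. Privacy-Preserving and Byzantine-Robust Learning over Dyadic Blocks

Algorithm 1 runs $J\ge1$ phases of doubling length, as in [25]. Each agent evaluates fewer than $K:=2^{J+1}$ local gradients. At its iterate $y_n^t$, agent $n$ forms

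$$g_n^t=v_n^t+e_n^t,\qquad v_n^t=\nabla f_n(\Pi y_n^t)+\mathrm{Clip}\big(\mu K(y_n^t-\Pi y_n^t),M\big), \tag{2}$$

with fresh noise $e_n^t\sim N(0,C^2I)$. The second part of $v_n^t$ is a smoothed form of the distance penalty in [26]. Let $2^{j(k)}$ be the largest power of two dividing $k$, and set

$$\alpha_{i,j}=\frac{4}{\mu2^i}\Big(3-\frac{j+1}{i}-2^{(j+1-i)/2}\Big),\qquad -1\le j<i. \tag{3}$$

> **Algorithm 1.** All agents start from a common $x_n^0=x^0\in\mathcal X$. In phase $i=1,\dots,J$, each $n\in\mathcal R$ does the following.
>
> 1. Set $y_n^0=x_n^{i-1}$.
> 2. For $k=1,\dots,2^i-1$, with $j=j(k)$:
>    - compute $g_n^{k-1}$ by (2);
>    - run an aggregation protocol with input $a_n=2^{-j}\sum_{t=k-2^j}^{k-1}g_n^t$, and obtain $\mathcal A_n$;
>    - set $y_n^k=y_n^{k-2^j}-2^j\alpha_{i,j}\mathcal A_n$.
> 3. Set $x_n^i=2^{-i}\sum_{t=0}^{2^i-1}\Pi y_n^t$.
>
> The output is $x_n^J$.

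Thus an agent repeatedly discards its last $2^j$ steps and replaces them with one long step. The long step uses less noisy inputs and is harder to attack. The following definition states what we need from aggregation.

**Definition 1** (Bias constant and noise gain). A protocol is *$(B,\nu,\eta)$-accurate* if the following hold under every attack.

(i) For all inputs, $\|\mathcal A_n-\mathcal A_m\|\le\eta$ for all $n,m\in\mathcal R$.

(ii) Suppose $a_n=v_n+e_n$, where $\|v_n\|\le2M$ and $\mathrm{sd}(v)\le2\zeta$ surely, and the $e_n$ are independent $N(0,s^2I)$ with known $s\le C$. Then

$$\mathbb E\|\mathcal A_n-\bar a\|^2\le B^2+\nu s^2\qquad\text{for all }n\in\mathcal R.$$

Both $v$ and the attack may depend on $e$.

## IV. Learning Error and Privacy Guarantee

The agents know $N$, their own edge weights and the constants in the following assumptions.

**Assumption 1** (Network connectivity). There are constants $0<2b<\kappa$ such that $\sum_{m\in\mathcal B}w_{nm}\le b$ for all $n\in\mathcal R$, and

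$$\sum_{n\in A,\ m\in\mathcal R\setminus A}w_{nm}\ge\frac\kappa R|A|(R-|A|)\qquad\text{for all }A\subseteq\mathcal R. \tag{4}$$

**Assumption 2** (Convexity and bounded gradients). For every possible sample $\xi$, the cost $f_n(\cdot;\xi)$ is convex on $\mathcal X$ and has a fixed subgradient selection with $\|\nabla f_n(x;\xi)\|\le M$ there. The cost $f$ is $\mu$-strongly convex on $\mathcal X$.

**Assumption 3** (Heterogeneity). There are $\zeta\in(0,M]$ and $d_0>0$ such that $\mathrm{sd}\big((\nabla f_n(x_n))_n\big)\le\zeta$ whenever the points $x_n\in\mathcal X$ are pairwise within distance $d_0$.

Put $\theta=2b/\kappa$ and $\beta=\theta/(1-\theta)$. The constants in $O(\cdot)$ depend only on a fixed upper bound $\theta_0<1$ for $\theta$.

**Remark 1.** Assumption 3 is automatic with $\zeta=M$, which is the setting of [1]. For $L$-smooth costs with heterogeneity $\zeta_0$ at common points, it holds with $\zeta=\min\{M,\zeta_0+Ld_0\}$. The set $\mathcal X$ is needed because a strongly convex function cannot have bounded gradients on all of $\mathbb R^D$.

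Let $\lambda_2$ be the algebraic connectivity of the non-Byzantine subgraph. Testing its Laplacian on indicator vectors shows that (4) holds with $\kappa=\lambda_2$. The best $\kappa$ can be much larger: on a cycle it has order $1/R$, while $\lambda_2$ has order $1/R^2$. Taking $|A|=1$ shows that $\kappa\le2$.

### A. Disagreement

**Theorem 1** (Disagreement). With a $(B,\nu,\eta)$-accurate protocol, corresponding iterates of any two non-Byzantine agents are always within distance $12J\eta/\mu$.

### B. Learning Error

**Theorem 2** (Learning error). Let Assumptions 1–3 hold, and let the protocol be $(B,\nu,\eta)$-accurate with $12J\eta\le\min\{\mu d_0,\zeta/K\}$. Then every $n\in\mathcal R$ satisfies

$$\mathbb Ef(x_n^J)-f(x^*)\le\frac{72B^2}{\mu}+\frac{101M^2+24DC^2/R+36J^2\nu C^2}{\mu K}. \tag{5}$$

For all protocols in Section VI, $B$ is independent of $C$ and $D$. The noise therefore enters (5) only through $C^2/K$, up to the factor $J^2$. This ratio is exactly what the privacy budget fixes.

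### C. Privacy Guarantee

Fix the data and randomness of all agents other than $n$. The transcript is then a function of agent $n$'s noisy gradients, and each query point is a function of the earlier ones. Each gradient has sensitivity $2M/S$, so its Rényi divergence of order $g$ is at most $2gM^2/(S^2C^2)$. These bounds add under adaptive composition. Moreover, a bound $r$ at order $g$ implies $(r+\frac{\ln(1/\delta)}{g-1},\delta)$-differential privacy [27]. Optimizing over $g$ proves the following.

**Theorem 3** (Privacy guarantee). Algorithm 1 is $\varrho$-private with $\varrho=2M^2K/(S^2C^2)$. Hence it is $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.

## V. The Optimal Tradeoff

Fix a budget $\varrho$ and define

$$\sigma^2=\frac{M^2}{S^2\varrho},\qquad \ell=\ln\frac{eM}{\theta\zeta},\qquad \mathcal E^*=\frac1\mu\Big[\min\{\theta\zeta^2,\theta^2M^2\}+\frac{D\sigma^2}{R}\Big].$$

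Choose $J=\lceil2\log_2(M/(\theta\zeta))\rceil$ and $C^2=2K\sigma^2$. Then Algorithm 1 is $\varrho$-private and $M^2/K\le\theta^2\zeta^2$. Theorem 2 gives

$$\text{Learning error}=O\Big(\frac1\mu\Big[B^2+\theta^2\zeta^2+\frac{D\sigma^2}R+\ell^2\nu\sigma^2\Big]\Big). \tag{6}$$

**Corollary 1** (Learning error at a fixed budget). Under Assumptions 1–3, every non-Byzantine agent has learning error $O(\mathcal E^*)$ in each of the following cases.

(a) The directional protocol of Section VI is used, and

$$\sigma^2\Big[\ell^3+\frac DR\ln^4\frac{eM}\zeta\Big]\le\zeta^2. \tag{7}$$

(b) The Euclidean protocol of Section VI is used, $\zeta=M$, and $S^2\varrho\ge\ell^2(D+\ell)$.

*Proof.* Note that $\theta^2\zeta^2\le\mu\mathcal E^*$. In case (a), Lemma 2 gives $B^2=O(\mu\mathcal E^*)$ and $\ell^2\nu\sigma^2=O(\theta^2\ell^3\sigma^2+\theta\ell^2D\sigma^2/R)$. Also,

$$\theta\ell^2\le2\theta\ln^2\frac1\theta+2\theta\ln^2\frac{eM}\zeta\le3+\theta^2\ln^4\frac{eM}\zeta.$$

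So (7) yields $\ell^2\nu\sigma^2=O(\theta^2\zeta^2+D\sigma^2/R)$. In case (b), Lemma 1 bounds both $B^2$ and $\ell^2\nu\sigma^2$ by $O(\theta^2M^2)$. ∎

For $\zeta=M$, condition (7) reads $S^2\varrho\ge\ln^3(e/\theta)+D/R$. When $S^2\varrho<D/R$, the quantity $\mathcal E^*$ already exceeds the error of any fixed feasible model.

The next bound allows unlimited computation and any finite number of communication rounds.

**Theorem 4** (Lower bound). Let $\mathcal G_0$ be any weighted graph on $R$ agents satisfying (4). Suppose that

$$2/R\le\theta<1,\qquad \varrho\le\min\{1,D/300\},\qquad \sigma^2\max\{1,D/R\}\le\zeta^2\le M^2,\qquad d_0\le\zeta/(2\mu).$$

One can add fewer than $R/2$ agents, and rescale the weights, $b$ and $\kappa$ by a common factor, so that the following holds. For every $\varrho$-private algorithm and every agent $o$ of $\mathcal G_0$, there are an instance satisfying Assumptions 1–3 and an attack such that all agents of $\mathcal G_0$ are non-Byzantine and the expected learning error of $o$ is at least $\mathcal E^*/6000$.

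Thus $\mathcal E^*$ is the minimax error whenever (7) and the conditions of Theorem 4 hold. In this range, the product of attack strength and noise in (1) is not intrinsic to the problem.

**Remark 2.** In our notation, the server-based rate of [3] is $D\sigma^2/R+\theta\sigma^2+\theta\zeta^2$, up to logarithms and constants of the smooth cost. By (6) and Lemma 3, the histogram protocol attains this rate up to logarithms at polynomial cost, with neither a server nor smoothness. It applies when $\theta\log N$ is below an absolute constant. The directional protocol further lowers $\theta\sigma^2$ to $\theta^2\sigma^2$, up to logarithms. This is consistent with the lower bound in [3], whose hard instance has samples of norm of order $\theta^{-1/2}$.

## VI. Bias Constants and Noise Gains of Robust Aggregation Protocols

### A. Robust Aggregation Protocols

We assume $\eta\le\theta\zeta$, decreasing $\eta$ if necessary. The basic step is self-centered clipping [13] with a fixed threshold $\tau$ and with the input added in every round:

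$$z_n^0=0,\qquad z_n^{t+1}=z_n^t+a_n+\sum_mw_{nm}\mathrm{Clip}(z_{m,n}^t-z_n^t,\tau). \tag{8}$$

Here $z_{m,n}^t$ is the message from $m$ to $n$, which equals $z_m^t$ when $m\in\mathcal R$. After $T$ rounds, agent $n$ returns $z_n^T/T$.

**The Euclidean protocol** clips its inputs to radius $r=2M+s\big(\sqrt D+2\sqrt{\ln(1/\theta)}\big)$. It then runs (8) with $\tau=2r/(\kappa-2b)$ and $T=\lceil20N\tau^2/\eta^2\rceil$.

All the remaining protocols first clip their inputs to radius $\Lambda=3(M^2+DC^2)/\eta$.

**Scalar trimming** is a subroutine for inputs in $[-\Lambda,\Lambda]$. Choose an integer $Q$ and put $h=2\Lambda/Q$. For $q=1,\dots,Q$, run (8) with $\tau=1/\kappa$ on the bits $\mathbf 1\{a_n\ge-\Lambda+qh\}$, obtaining $\tilde p_{n,q}$. Set

$$z_n=-\Lambda+h\sum_{q=1}^Q\Pi_{[0,1]}\Big(\frac{\tilde p_{n,q}-\theta/2}{1-\theta}\Big). \tag{9}$$

Then, with $\tau=\Lambda/\sqrt T$, repeat $T$ times

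$$z_n\leftarrow z_n+(U_n^+-b\tau)_+-(U_n^--b\tau)_+,\qquad U_n^\pm=\sum_mw_{nm}\min\{(\pm(z_{m,n}-z_n))_+,\tau\}. \tag{10}$$

**The coordinate protocol** applies scalar trimming to each coordinate.

**The directional protocol** applies scalar trimming to $\langle u,a_n\rangle$ for each $u$ in a fixed $\frac12$-net of the unit sphere, of size at most $5^D$. From the results $\hat a_{n,u}$, it returns the minimizer of

$$\max_u|\langle u,x\rangle-\hat a_{n,u}|+\frac{\eta}{2\Lambda^2}\|x\|^2. \tag{11}$$

**The histogram protocol** uses a known $\hat\kappa\le\kappa$ such that every pseudometric $d$ on $\mathcal R$ satisfies

$$\sum_{\{n,m\}\subset\mathcal R}w_{nm}d(n,m)\ge\frac{\hat\kappa}R\sum_{\{n,m\}\subset\mathcal R}d(n,m). \tag{12}$$

Every $R$-point metric embeds in $\ell_1$ with distortion $O(\log R)$ by Bourgain's theorem [28], and $\ell_1$ metrics are nonnegative combinations of cuts. So $\hat\kappa=\kappa/O(\log N)$ is always valid. Put $\hat\theta=2b/\hat\kappa$.

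The agents run (8) on finitely supported signed measures on $\mathbb R^D$, with inputs $\delta_{a_n}$ and $\tau=2/(\hat\kappa-2b)$. They replace $\mathrm{Clip}(z,\tau)$ by $\tau\,\mathrm{sign}(z(a))\delta_a$, where $a$ is the lexicographically first atom maximizing $|z(a)|$; the zero measure maps to zero. A message with more than $TN$ atoms cannot be truthful and is replaced by zero.

Agent $n$ sets $\hat P_n=(z_n^T/T-\tau\sqrt{5N/T})_+$ atomwise. Given a center $c$ and a radius $r$, it minimizes $\Gamma\ge0$ over weights $\omega(a)$ and vectors $v(a)$ subject to

$$0\le\omega\le\hat P_n,\quad\|\hat P_n-\omega\|_1\le2\hat\theta,\quad\|v(a)\|\le r,\quad\sum_a\omega(a)\big(a-c-v(a)\big)^{\otimes2}\preceq\Gamma^2I, \tag{13}$$

and computes $c^+=c+\sum_a\omega(a)(a-c)$. By a Schur complement, (13) is a semidefinite program in $(\omega,\omega v,\Gamma^2)$.

If $\hat\theta M^2\le\zeta^2$, the agent takes one such step with $c=0$ and $r=2M$. Otherwise it uses $r=0$ and iterates $c\leftarrow c^+$ from $c=0$ for $\lceil\log_2(\Lambda/\eta)\rceil$ steps. Finally, the agents run the coordinate protocol on their estimates.

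### B. Bias Constants and Noise Gains

The following lemmas hold under Assumption 1. The parameters $T$ and $Q$ can be taken polynomial in $N$, $D$, $1/b$ and $(M+C)/\eta$.

**Lemma 1** (Euclidean protocol). The protocol is $(B,\nu,\eta)$-accurate with

$$B^2=O(\theta^2M^2),\qquad \nu=O\big(\theta^2(D+\ln(1/\theta))\big).$$

**Lemma 2** (Trimming protocols). For inputs of norm at most $\Lambda$, the coordinate protocol satisfies

$$\|\mathcal A_n-\bar a\|\le\sqrt\beta\,\mathrm{sd}(a)+\eta. \tag{14}$$

It is $(B,\nu,\eta)$-accurate with $B^2=O(\theta\zeta^2)$ and $\nu=O(\theta D)$. The directional protocol is $(B,\nu,\eta)$-accurate with

$$B^2=O(\min\{\theta\zeta^2,\theta^2M^2\}),\qquad\nu=O\big(\theta D/R+\theta^2\ln(1/\theta)\big).$$

**Lemma 3** (Histogram protocol). If $\hat\theta\le1/32$, the protocol is $(B,\nu,\eta)$-accurate with

$$B^2=O(\min\{\hat\theta\zeta^2,\hat\theta^2M^2\}),\qquad\nu=O\big(\hat\theta(1+D/R)\big).$$

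**Remark 3.** The best implementable rule in [4] needs $\delta':=4b/\lambda_2<1$. Its squared bias at consensus is bounded by $\frac{4\delta'}{\gamma(1-\delta')^2}\mathrm{sd}(a)^2$, where $\gamma$ is the spectral gap. Inequality (14) needs only $2b<\kappa$ and has no factor $1/\gamma$. The threshold $2b<\lambda_2$ is shown in [4] to be the best spectral condition for their notion of robust averaging. It is reached there only by a rule that knows the Byzantine identities. Our gain costs more communication and requires a known bound on the inputs.

### C. Fully Connected Topology: A Case Study

With weights $1/N$, we may take $\kappa=\hat\kappa=R/N$ and $b=|\mathcal B|/N$, so that $\theta=2|\mathcal B|/R$. Assumption 1 becomes $|\mathcal B|<N/3$. The smallest contraction constant certified in [1] for this graph is $|\mathcal B|/R$, with which (1) requires $|\mathcal B|<\sqrt R/8$.

## VII. Conclusions

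In the range given by Corollary 1 and Theorem 4, the optimal error of private and Byzantine-robust decentralized learning is the sum of the two separate costs, up to a constant factor. The guarantees concern Algorithm 1, which uses full local gradients and many gossip rounds per gradient. They do not sharpen the analysis of the one-round algorithm in [1]. We do not claim optimality outside the stated range. It remains open whether polynomial communication attains $O(\mathcal E^*)$ throughout (7).

---

# Supplementary Material

## I. Proof of Theorem 1

Unrolling the update in phase $i$ writes $y_n^t-y_n^0$ as a combination of at most one aggregated vector from each level $j$. The coefficients are common to all agents, and their absolute values sum to at most $\sum_{j=0}^{i-1}2^j\alpha_{i,j}\le12/\mu$. Projection and time averaging do not increase the largest distance between agents. Each phase therefore adds at most $12\eta/\mu$ to that distance. ∎

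## II. Proof of Theorem 2

The key step is a deterministic inequality. The gaps between the step sizes of successive levels pay for the aggregation errors.

**Lemma 4.** Let $\alpha_{-1}>\alpha_0>\dots>\alpha_{i-1}>0$ and $\gamma_j=\alpha_{j-1}-\alpha_j$. Let $g^0,\dots,g^{2^i-1}$ and $r_k$ be arbitrary vectors. For $1\le k<2^i$ and $j=j(k)$, suppose

$$y^k=y^{k-2^j}-\alpha_j(G_k+r_k),\qquad G_k=\sum_{t=k-2^j}^{k-1}g^t.$$

Put $E_j=\sum_{k:j(k)=j}\|r_k\|^2$. Then for every $x$,

$$\sum_{t=0}^{2^i-1}\langle g^t,y^t-x\rangle\le\frac{\|y^0-x\|^2}{2\alpha_{i-1}}+\frac{\alpha_{-1}}2\sum_{t=0}^{2^i-1}\|g^t\|^2+\sum_{j=0}^{i-1}\frac{\alpha_j^2E_j}{2\gamma_j}.$$

*Proof.* Update $k$ appears in the unrolled expression for $y^t$ exactly when $k\le t<k+2^{j(k)}$. With $G_k'=\sum_{t=k}^{k+2^{j(k)}-1}g^t$, this gives

$$\sum_t\langle g^t,y^t-y^0\rangle=-\sum_k\alpha_{j(k)}\langle G_k',G_k+r_k\rangle.$$

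Partition $\{0,\dots,2^i-1\}$ into consecutive blocks of length $2^j$, and let $Q_j$ be the sum of the squared norms of the block sums. The pairs $(G_k,G_k')$ with $j(k)=j$ are exactly the two halves of the blocks of length $2^{j+1}$. Hence

$$2\sum_{j(k)=j}\langle G_k,G_k'\rangle=Q_{j+1}-Q_j.$$

Young's inequality gives

$$-\alpha_j\sum_{j(k)=j}\langle G_k',r_k\rangle\le\frac{\gamma_j}2Q_j+\frac{\alpha_j^2E_j}{2\gamma_j}.$$

Level $j$ thus contributes at most $\frac12(\alpha_{j-1}Q_j-\alpha_jQ_{j+1})+\alpha_j^2E_j/(2\gamma_j)$. The first part telescopes to $\frac12(\alpha_{-1}Q_0-\alpha_{i-1}Q_i)$. To finish, add

$$\Big\langle\sum_tg^t,y^0-x\Big\rangle\le\frac{\alpha_{i-1}}2Q_i+\frac{\|y^0-x\|^2}{2\alpha_{i-1}}.\qquad∎$$

Now fix $o\in\mathcal R$ and a phase $i$. For the analysis only, also define $g_n^{2^i-1}$ by (2). Let $\Delta_i=\mathbb Ef(x_o^i)-f(x^*)$. By Theorem 1, the iterates are pairwise within $d:=\min\{d_0,\zeta/(\mu K)\}$.

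**Step 1: The inputs satisfy Definition 1.** Clearly $\|v_n^t\|\le2M$. The maps $\Pi$, $I-\Pi$ and $\mathrm{Clip}(\cdot,M)$ are nonexpansive, so $\mathrm{sd}(v^t)\le\zeta+\mu Kd\le2\zeta$. Both bounds survive time averaging. At level $j$, the averaged noise has $s^2=2^{-j}C^2$.

Apply Lemma 4 to $y_o^t$ and $\bar g^t$, with $r_k=2^j(\mathcal A_o-\bar a)$. There are $2^{i-j-1}$ calls at level $j$, so

$$\mathbb EE_j\le2^{i-1}(2^jB^2+\nu C^2).$$

Write $\alpha=4/(\mu2^i)$. By (3), we have $\alpha_{i,i-1}=\alpha$, $\alpha_{i,j}\le3\alpha$, and $\gamma_j=\alpha\big(1/i+(\sqrt2-1)2^{(j-i)/2}\big)$. Use the second summand of $\gamma_j$ for the $B^2$ terms and the first for the noise terms. Since $(\sqrt2-1)^{-2}<6$,

$$2^{-i}\sum_j\frac{\alpha_{i,j}^2\,\mathbb EE_j}{2\gamma_j}\le\frac{54B^2+9i^22^{-i}\nu C^2}{\mu}. \tag{15}$$

**Step 2: From inner products to costs.** Drop the index $t$. Let $h_n=y_n-\Pi y_n$ and $u_n=\mathrm{Clip}(\mu Kh_n,M)$. The projection inequality gives $\langle u_n,\Pi y_n-x^*\rangle\ge0$. By convexity,

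$$\begin{aligned}\langle v_n,y_n-x^*\rangle&\ge f_n(\Pi y_n)-f_n(x^*)-M\|h_n\|+\min\{\mu K\|h_n\|,M\}\|h_n\|\\&\ge f_n(\Pi y_n)-f_n(x^*)-\frac{M^2}{4\mu K}.\end{aligned}$$

Replacing $y_n$ by $y_o$ costs at most $2Md$ in the inner product and $Md$ in $f_n$. Averaging over $n$ yields

$$\langle\bar v,y_o-x^*\rangle\ge f(\Pi y_o)-f(x^*)-\frac{13M^2}{4\mu K}. \tag{16}$$

**Step 3: Recursion over phases.** The noise $\bar e^t$ is independent of $(y_o^t,\bar v^t)$. Therefore $\mathbb E\langle\bar e^t,y_o^t-x^*\rangle=0$ and $\mathbb E\|\bar g^t\|^2\le4M^2+DC^2/R$. Strong convexity gives $\frac\mu8\mathbb E\|y_o^0-x^*\|^2\le\Delta_{i-1}/4$.

Divide the inequality of Lemma 4 by $2^i$, take expectations, and use (15), (16) and Jensen's inequality. This gives

$$\Delta_i\le\frac{\Delta_{i-1}}4+\frac1\mu\Big[54B^2+\frac{13M^2}{4K}+2^{-i}\Big(24M^2+\frac{6DC^2}R+9J^2\nu C^2\Big)\Big].$$

Strong convexity and the gradient bound imply $\Delta_0\le M^2/(2\mu)$. Unroll the recursion using $4^{-J}\le1/K$, $\sum_{i=1}^J4^{i-J}\le4/3$ and $\sum_{i=1}^J4^{i-J}2^{-i}\le4/K$. This proves (5). ∎

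## III. Proof of Theorem 4

Add $F=\lfloor\theta R/2\rfloor\ge\theta R/4$ agents, and give weight $\kappa/R$ to every pair involving a new agent. If the new agents are Byzantine, their weight at each old agent is $F\kappa/R\le b$. If they are non-Byzantine, every cut has weight at least $\kappa/R$ times the number of pairs it separates. Assumption 1 therefore holds in both cases. Dividing the weights, $b$ and $\kappa$ by $3$ restores the row-sum normalization.

Let $\mathcal X$ be the ball of radius $M/(2\mu)$ about the origin. Take $f_n(x;\xi)=\frac\mu2\|x\|^2-\langle\xi,x\rangle$ with $\|\xi\|\le M/2$. Assumption 2 holds, $\mu x^*$ is the mean of the non-Byzantine samples, and the error is $\frac\mu2\|x-x^*\|^2$. Since $\mu d_0\le\zeta/2$, Assumption 3 holds whenever the local sample means have $\mathrm{sd}\le\zeta/2$.

**Case 1: The cost of Byzantine agents.** Give the old agents zero samples. Give the new agents copies of one vector of norm $A=\frac12\min\{M,\zeta/\sqrt\theta\}$, and let them follow the algorithm. Their fraction $p=F/(R+F)$ lies in $[\theta/6,\theta/2]$, so $A\sqrt{p(1-p)}\le\zeta/2$.

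The output of $o$ has the same law whether or not the new agents count as Byzantine. The two minimizers are $pA/\mu$ apart. In one of the two instances, the error is therefore at least

$$\frac{p^2A^2}{8\mu}\ge\frac{\min\{\theta\zeta^2,\theta^2M^2\}}{1152\mu}. \tag{17}$$

**Case 2: The cost of privacy.** Let the new agents be Byzantine and send zeros. Put $S'=\lceil\sqrt{D/(R\varrho)}\rceil$ and $m=RS'$. The hypotheses imply

$$S'\le S,\qquad S'\le2S\zeta/M,\qquad7\varrho S'\le7\varrho+7\sqrt{D\varrho/R}\le D/3.$$

Draw $\phi$ uniformly from $[-1,1]^D$. Given $\phi$, draw independent $X_{n,l}\in\{\pm1\}^D$ with independent coordinates and mean $\phi$, for $n\in\mathcal R$ and $l\le S'$. Agent $n$ holds the samples $\frac M{4\sqrt D}X_{n,l}$ and $S-S'$ zeros. Each local mean has norm at most $\zeta/2$, as required.

Let $\bar X$ be the mean of all $X_{n,l}$, and let $\mathcal T$ be the transcript. Define $\hat X$ from the output $x_o$ by $\mu x_o=\frac{MS'}{4S\sqrt D}\hat X$. Set

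$$\Delta^2=\mathbb E\|\hat X-\bar X\|^2,\qquad Z=m(\bar X-\phi),\qquad W=\mathbb E[Z\mid\mathcal T,\phi].$$

We first show that

$$\mathbb E\|W\|^2\le7\varrho RS'^2. \tag{18}$$

Condition on $\phi$. For one sample, let $Y=X_{n,l}-\phi$ and $W_{n,l}(\mathcal T)=\mathbb E[Y\mid\mathcal T]$. Let $\mathcal T'$ be the transcript obtained after replacing this sample by an independent copy. Then $\mathcal T'$ has the law of $\mathcal T$ and is independent of $Y$. Since $\mathrm{Cov}(Y)\preceq I$, the variable $\langle W_{n,l}(\mathcal T'),Y\rangle$ has mean zero and second moment at most $\mathbb E\|W_{n,l}\|^2$.

Privacy at order $2$ and joint convexity bound the $\chi^2$-divergence of $(\mathcal T,Y)$ from $(\mathcal T',Y)$ by $e^{2\varrho}-1\le7\varrho$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|W_{n,l}\|^2=\mathbb E\langle W_{n,l}(\mathcal T),Y\rangle\le\big(7\varrho\,\mathbb E\|W_{n,l}\|^2\big)^{1/2}.$$

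Hence $W_n=\sum_lW_{n,l}$ satisfies $\mathbb E\|W_n\|^2\le7\varrho S'^2$.

The likelihood of a transcript is a product of factors, each depending on one agent's dataset. The datasets therefore remain independent given $\mathcal T$. For $n\ne n'$, it follows that

$$\mathbb E\langle W_n,W_{n'}\rangle=\sum_{l,l'}\mathbb E\langle X_{n,l}-\phi,X_{n',l'}-\phi\rangle=0.$$

This proves (18).

Next, the uniform prior gives $\mathbb E[\phi\mid X]=\frac m{m+2}\bar X$ and $\mathbb E\|\bar X\|^2=\frac{D(m+2)}{3m}$. The transcript is independent of $\phi$ given $X$, so

$$\mathbb E\langle\hat X,Z\rangle=\frac{2m}{m+2}\mathbb E\langle\hat X,\bar X\rangle\ge\frac{2D}3-2\Delta\sqrt{D/3}.$$

On the other hand, $\mathbb E[Z\mid\phi]=0$ and (18) give

$$\mathbb E\langle\hat X,Z\rangle=\mathbb E\langle\hat X-\phi,W\rangle=\mathbb E\langle\hat X-\bar X,W\rangle+\frac{\mathbb E\|W\|^2}m\le\Delta S'\sqrt{7R\varrho}+\frac D3.$$

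Since $\sqrt D\le S'\sqrt{R\varrho}$, these inequalities imply $\Delta\ge D/(12S'\sqrt{R\varrho})$. Some choice of datasets therefore has error at least

$$\frac1{2\mu}\cdot\frac{M^2S'^2}{16S^2D}\,\Delta^2\ge\frac{D\sigma^2}{4608\mu R}. \tag{19}$$

The larger of (17) and (19) is at least $\mathcal E^*/5760$. ∎

## IV. Analysis of the Robust Aggregation Protocols

We use three standard Gaussian facts [29], [30].

- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$.
- (Sudakov–Fernique.) If one centered Gaussian process has smaller mean-square increments than another, its expected supremum is no larger.
- An $R\times D$ standard Gaussian matrix has expected operator norm at most $\sqrt R+\sqrt D$.

### A. Clipped Gossip

For a family $z=(z_n)_{n\in\mathcal R}$, define

$$V(z)=\sum_n\|z_n-\bar z\|^2,\qquad\Sigma(z)=\sum_n\|z_n-\bar z\|,\qquad H_n=\sum_{m\in\mathcal R}w_{nm}\mathrm{Clip}(z_m-z_n,\tau).$$

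Symmetry of the weights gives $\sum_nH_n=0$.

**Lemma 5.** If $z_n^+=z_n+c+H_n+p_n$ with a common vector $c$ and $\|p_n\|\le P\le\kappa\tau/2$, then

$$V(z^+)\le V(z)-(\kappa\tau-2P)\Sigma(z)+5R\tau^2.$$

*Proof.* We have

$$\sum_{\{n,m\}}w_{nm}\|z_n-z_m\|\ge\frac\kappa R\sum_{\{n,m\}}\|z_n-z_m\|\ge\frac\kappa2\Sigma(z).$$

For scalars, the first inequality follows by integrating (4) over the level sets of $z$. It extends to vectors because $\|x\|$ is proportional to the spherical average of $|\langle u,x\rangle|$. The second is the triangle inequality.

Since $\langle x,\mathrm{Clip}(x,\tau)\rangle\ge\tau\|x\|-\tau^2/4$ and the total edge weight inside $\mathcal R$ is at most $R/2$,

$$2\sum_n\langle z_n-\bar z,H_n\rangle=-2\sum_{\{n,m\}}w_{nm}\langle z_n-z_m,\mathrm{Clip}(z_n-z_m,\tau)\rangle\le-\kappa\tau\Sigma(z)+\frac{R\tau^2}4.$$

Now expand $V(z^+)\le\sum_n\|z_n-\bar z+H_n+p_n\|^2$. Use $\sum_n\langle z_n-\bar z,p_n\rangle\le P\,\Sigma(z)$ and $\|H_n+p_n\|\le2\tau$. ∎

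**Lemma 6.** Consider (8), and let $\varepsilon_T=\tau\sqrt{5N/T}$.

(a) Suppose the inputs lie in a ball of radius $r$ and $\tau=2r/(\kappa-2b)$. Then $\|z_n^T-\bar z^T\|/T\le\varepsilon_T$ and $\|\bar z^T/T-\bar a\|\le\beta r$.

(b) Suppose the inputs lie in $[0,1]$ and $\tau=1/\kappa$. Then $|z_n^T/T-\bar a|\le\theta/2+\varepsilon_T$.

*Proof.* (a) The Byzantine contribution to each update has norm at most $b\tau=\beta r$. This bounds the drift of the mean. Lemma 5 applies with $P=r+b\tau=\kappa\tau/2$ and gives $V(z^T)\le5R\tau^2T$.

(b) Delete the Byzantine terms from (8). By the argument of (a) with $b=0$ and $r=1/2$, this run returns values within $\varepsilon_T$ of $\bar a$. The scalar map $z\mapsto z+H$ is order preserving, since the weights sum to at most one. It also commutes with adding constants, so it is nonexpansive in the maximum norm. Restoring the Byzantine terms therefore changes each $z_n^T$ by at most $Tb\tau=T\theta/2$. ∎

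### B. The Euclidean Protocol

*Proof of Lemma 1.* Here $\varepsilon_T\le\eta/2$. By Lemma 6(a), the outputs agree within $\eta$ and lie within $\beta r+\eta/2$ of the mean of the clipped inputs.

Put $t=2\sqrt{\ln(1/\theta)}$. Clipping moves $a_n$ by at most $(\|e_n\|-s\sqrt D-st)_+$. The second moment of this quantity is at most

$$s^2\int_0^\infty2xe^{-(x+t)^2/2}\,dx\le2s^2\theta^2.$$

The mean squared error is thus $O(\beta^2r^2+\eta^2+\theta^2s^2)$, which gives the claim. ∎

### C. The Trimming Protocols

Let $\mathcal P$ be the set of probability vectors $\pi$ on $\mathcal R$ with $\pi_n\le1/((1-\theta)R)$. Following the notion of resilience in [22], define the seminorm

$$\mathrm{dev}(a)=\max_{\pi\in\mathcal P}\Big\|\sum_n\pi_na_n-\bar a\Big\|.$$

**Lemma 7.** Given $\eta'>0$, one can choose $T$ and $Q$ polynomial in $N$, $\Lambda/\eta'$ and $1/(\kappa-2b)$ so that the outputs of scalar trimming agree within $\eta'$ and lie within $\mathrm{dev}(a)+\eta'$ of $\bar a$.

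*Proof.* Let $p_q$ be the fraction of non-Byzantine inputs that are at least $-\Lambda+qh$. By Lemma 6(b), the $q$-th summand in (9) lies within $\varepsilon_T/(1-\theta)$ of the interval

$$\Big[\frac{(p_q-\theta)_+}{1-\theta},\ \min\Big\{1,\frac{p_q}{1-\theta}\Big\}\Big].$$

Consider the two members of $\mathcal P$ that load the smallest and the largest inputs first. For every $q$, the endpoints above are the masses they give to $\{n:a_n\ge-\Lambda+qh\}$. Summing over $q$ recovers their weighted means of the inputs rounded down to the grid. Hence the value (9) satisfies

$$|z_n-\bar a|\le\mathrm{dev}(a)+h+2\Lambda\varepsilon_T/(1-\theta).$$

In (10), let $\tilde U_n^\pm$ be the parts of $U_n^\pm$ contributed by $\mathcal R$. Then

$$(\tilde U_n^\pm-b\tau)_+\le(U_n^\pm-b\tau)_+\le\tilde U_n^\pm.$$

This has two consequences. First, the new value lies in $[z_n-\tilde U_n^-,z_n+\tilde U_n^+]$, which is inside the current range of the non-Byzantine values. So the error bound persists and the range never grows. Second, the increment equals $H_n+p_n$ with $|p_n|\le b\tau$.

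Sum Lemma 5 over the $T$ rounds, starting from $V\le R\Lambda^2$. At some round, $\Sigma\le6R\Lambda/((\kappa-2b)\sqrt T)$. The length of the range is at most $\Sigma$, so the same bound holds for the final range. Sufficiently large $T$ and $Q$ of the stated size finish the proof. ∎

**Lemma 8.** We have $\mathrm{dev}(a)\le\min\{\sqrt\beta\,\mathrm{sd}(a),\ 2\theta\max_n\|a_n\|\}$. For independent $e_n\sim N(0,s^2I)$,

$$\mathbb E\,\mathrm{dev}(e)^2\le s^2\big(3\beta D/R+4\beta^2\ln(1/\theta)\big).$$

*Proof.* For $\pi\in\mathcal P$, the vector $p=\pi-\mathbf 1/R$ has zero sum and $\|p\|^2\le\beta/R$. The Cauchy–Schwarz inequality gives the first bound.

Write $\mathbf 1/R=(1-\theta)\pi+\theta\pi'$. Then $\pi'$ is a probability vector with $\pi_n'\le1/(\theta R)$, and

$$p=\theta(\pi-\pi')=\beta(\mathbf 1/R-\pi').$$

The first equality gives the second bound.

For the Gaussian bound, take $s=1$. We have $\mathrm{dev}(e)=\max_{p,\|u\|=1}\sum_np_n\langle u,e_n\rangle$. The mean-square increments of this process are

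$$\|p-\tilde p\|^2+\langle p,\tilde p\rangle\|u-\tilde u\|^2\le\|p-\tilde p\|^2+(\beta/R)\|u-\tilde u\|^2.$$

With $G\sim N(0,I_R)$, the Sudakov–Fernique inequality and the symmetry of $G$ give

$$\mathbb E\,\mathrm{dev}(e)\le\sqrt{\beta D/R}+\beta\,\mathbb E\max_{\pi'}\langle\pi',G\rangle.$$

For $t>0$, Jensen's inequality gives $t\langle\pi',G\rangle\le\ln\big(\frac1{\theta R}\sum_ne^{tG_n}\big)$. The right side has expectation at most $\ln(1/\theta)+t^2/2$. So the expected maximum is at most $\sqrt{2\ln(1/\theta)}$. Finally, $\mathrm{dev}$ is $\sqrt{\beta/R}$-Lipschitz, so its variance is at most $\beta/R$. ∎

*Proof of Lemma 2.* Write the clipped inputs as $a_n'=a_n+o_n$. Since $\|o_n\|\le\|a_n\|^2/(4\Lambda)$, the inputs of Definition 1 satisfy $\mathbb E\|o_n\|^2\le\eta^2$. Recall also that $\eta^2\le\min\{\theta\zeta^2,\theta^2M^2\}$.

For the coordinate protocol, apply Lemmas 7 and 8 with $\eta'=\eta/\sqrt D$ and sum over the coordinates. This gives agreement and (14). The stated $B$ and $\nu$ follow from $\mathrm{sd}(a')\le2\zeta+\mathrm{sd}(e)+\mathrm{sd}(o)$ and $\mathbb E\,\mathrm{sd}(e)^2\le Ds^2$.

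For the directional protocol, put $\psi=\eta/\Lambda^2$ and $\eta'=\min\{\eta,\psi\eta^2/2\}$. The objectives (11) of two agents are $\psi$-strongly convex and differ uniformly by at most $\eta'$. Hence $\psi\|\mathcal A_n-\mathcal A_m\|^2\le2\eta'$, which gives agreement.

Lemma 7 gives $|\hat a_{n,u}-\langle u,\bar a'\rangle|\le\mathrm{dev}(a')+\eta$ for every $u$ in the net. Compare the values of (11) at $\mathcal A_n$ and $\bar a'$, and use $\|x\|\le2\max_u|\langle u,x\rangle|$. This yields

$$\|\mathcal A_n-\bar a'\|\le4\,\mathrm{dev}(a')+5\eta\le4\,\mathrm{dev}(v)+4\,\mathrm{dev}(e)+4\sqrt\beta\,\mathrm{sd}(o)+5\eta.$$

This inequality holds for every realization, so dependence between $v$, $e$ and the attack is harmless. Square it, take expectations, and use Lemma 8 and $\mathbb E\|\bar a'-\bar a\|^2\le\eta^2$. ∎

### D. The Histogram Protocol

*Proof of Lemma 3.* Keep the notation $a_n'=a_n+o_n$, and let $P_0=\frac1R\sum_n\delta_{a_n'}$.

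**Step 1: Each agent approximates $P_0$.** The map $\varphi$ that replaces clipping is odd. It satisfies $\|\varphi(z)\|_2=\|\varphi(z)\|_1\le\tau$ and $\langle z,\varphi(z)\rangle=\tau\|z\|_\infty$.

Measure $V$ in $\ell_2$, $\Sigma$ in $\ell_\infty$, and $p_n$ in $\ell_1$. The proof of Lemma 5 then holds with $\hat\kappa$ in place of $\kappa$, using (12) for $d(n,m)=\|z_n-z_m\|_\infty$ and Hölder's inequality for $p_n$. Here $\|p_n\|_1\le1+b\tau=\hat\kappa\tau/2$. As in Lemma 6(a), the measure $y=\bar z^T/T$ satisfies

$$\|z_n^T/T-y\|_\infty\le\varepsilon_T,\qquad\|y-P_0\|_1\le\hat\theta/(1-\hat\theta).$$

Outside the support of $P_0$, we have $0\le\hat P_n\le|y|$. On that support, which has at most $R$ atoms, $|\hat P_n-P_0|\le|y-P_0|+2\varepsilon_T$. Choosing $T$ so that $4N\varepsilon_T\le\hat\theta$ gives $\|\hat P_n-P_0\|_1\le2\hat\theta$.

**Step 2: One solution of (13).** Suppose that $a_m'-c=v_m'+q_m$ for all $m\in\mathcal R$, where $\|v_m'\|\le r$ and $\frac1R\sum_mq_mq_m^\top\preceq\Gamma_0^2I$. Then $\omega=\min\{\hat P_n,P_0\}$ is feasible with $\Gamma=\Gamma_0$; when several agents share an atom, take $v(a)$ to be the average of their $v_m'$. An optimal solution therefore has $\Gamma\le\Gamma_0$ and $\|\omega-P_0\|_1\le4\hat\theta$.

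Let $\omega'$ be a nonnegative measure of mass $t$ dominated by $\omega$ or by $P_0$. The Cauchy–Schwarz inequality gives $\|\sum_a\omega'(a)(a-c)\|\le tr+\sqrt t\,\Gamma_0$. Apply this to the positive and negative parts of $\omega-P_0$ to obtain

$$\|c^+-\bar a'\|\le4\hat\theta r+\sqrt{8\hat\theta}\,\Gamma_0. \tag{20}$$

**Step 3: The two choices of radius.** Let $\Gamma_e^2$ be the operator norm of $\frac1R\sum_m(e_m+o_m)^{\otimes2}$. The Gaussian facts above give $\mathbb E\Gamma_e^2=O\big(s^2(1+D/R)+\eta^2\big)$.

With $c=0$ and $r=2M$, we may take $\Gamma_0=\Gamma_e$. The error in (20) is then at most $8\hat\theta M+\sqrt{8\hat\theta}\,\Gamma_e$.

With $r=0$, we may take $\Gamma_0=2\zeta+\Gamma_e+\|c-\bar a'\|$. Since $\sqrt{8\hat\theta}\le1/2$, iterating (20) leaves an error of at most $2\sqrt{8\hat\theta}\,(2\zeta+\Gamma_e)+\eta$.

In either case, all local estimates lie within a common distance $E$ of $\bar a'$, and clipping them to radius $\Lambda$ preserves this. By Lemma 2, the final outputs agree within $\eta$ and lie within $(1+\sqrt\beta)E+\eta$ of $\bar a'$. Taking second moments and using $\mathbb E\|\bar a'-\bar a\|^2\le\eta^2$ gives the stated $B$ and $\nu$. ∎
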